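# On the minimax error of kernel methods for heavy-tailed and dependent data

Claude

*Autonomous unpublished manuscript*

Shifting the loss function makes support vector machines (SVMs) available for distributions without moments. We determine how accurately conditional quantiles can be learnt in this generality. The data may be arbitrarily dependent and non-stationary, and no moment, density or design condition is imposed. We assume only that the conditional $\tau$-quantile function has norm at most $B$ in the Hilbert space of a bounded kernel $k$. The error is the expected average conditional miscoverage at a resolution $\gamma\le B\|k\|_\infty/5$.

For every such kernel the minimax error is, up to absolute constants, $\min\{v,\sqrt{v\Gamma/n}\}$. Here $v=\tau(1-\tau)$, and $\Gamma$ is a log-determinant of the kernel that depends on $B/\gamma$ but not on $n$. For i.i.d. data the same formula holds up to a factor $\sqrt{\ln(B\|k\|_\infty/\gamma)}$. The upper bound comes from an oracle inequality for all convex Lipschitz continuous losses. The underlying randomized procedure does not need $B$ and uses polynomially many real arithmetic operations. SVMs can need exponentially more observations, even with weights computed from the inputs.

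AMS 2000 subject classifications: Primary 62G08; secondary 62C20, 62G35, 62M20, 68Q32.

## 1. INTRODUCTION

Non-parametric regression aims to predict a real output $Y$ from an input $X\in\mathcal X$ when little is known about their joint distribution. Let $L$ be a convex loss, and let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. A support vector machine minimizes $\mathbb E L(X,Y,f(X))+\lambda\|f\|_{\mathcal H}^2$ over $f\in\mathcal H$. If $Y$ has no first moment, this objective can be identically infinite.

Christmann, Van Messem and Steinwart [2009] removed this obstacle for Lipschitz continuous losses and bounded kernels, that is, kernels with $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$. Following Huber [1967], they used the shifted loss
$$L^\star(x,y,u):=L(x,y,u)-L(x,y,0).$$
Their leading example is the estimation of conditional $\tau$-quantiles with the pinball loss $\max\{\tau(y-u),(1-\tau)(u-y)\}$.

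Their consistency results are asymptotic and concern i.i.d. data. In the financial and actuarial problems which motivated them, the observations are dependent, their scale changes, and $\tau$ is close to $0$ or $1$. We therefore ask how well conditional quantiles can be learnt from $n$ observations if *nothing* is assumed except that the quantile function belongs to $\mathcal H$.

The distance to the quantile cannot be controlled uniformly, since the conditional distribution may have almost no mass near it. One can still ask that a forecast is exceeded with the correct conditional probability. Let $\mathrm Q_t$ be the distribution of $Y_t$ given $X_t$ and the past. The *miscoverage* of a forecast $u$ at resolution $\gamma>0$ is
$$e_t(u):=\max\bigl\{0,\ \mathrm Q_t((-\infty,u-\gamma))-\tau,\ \tau-\mathrm Q_t((-\infty,u+\gamma])\bigr\}.\tag{1}$$
The answer is expressed through
$$\Gamma(R):=\sup_{r\in\mathbb N}\ \sup_{x_1,\dots,x_r\in\mathcal X}\ \ln\det\Bigl(I+\frac{R^2}{r}\bigl(k(x_i,x_j)\bigr)_{i,j\le r}\Bigr),\tag{2}$$
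where points may be repeated. Suppose that the quantile function has norm at most $B$ and that $B\|k\|_\infty\ge5\gamma$. Our main result is that the minimax value of the expected average miscoverage is
$$\min\Bigl\{\tau(1-\tau),\ \sqrt{\tau(1-\tau)\,\Gamma(B/\gamma)/n}\Bigr\}\tag{3}$$
up to absolute constants, for every bounded kernel, every $\tau$ and every $n$.

The lower bound uses independent outputs which take four values each. Heavy tails and dependence therefore do not change the order of the error. SVMs, however, do not attain (3). In a two-dimensional example they need a sample size of order $B^2$, where order $\ln B$ suffices. Our remedy is to *rescale* the shifted loss of each observation by the current uncertainty of the forecast at its input.

Let us relate this to earlier work. Rates for kernel quantile regression usually pass from the risk to the quantile by a lower bound on the conditional mass near the quantile, see Steinwart and Christmann [2011]. Köhler [2023] shows that convergence of the shifted risk does not by itself give $L_1$-convergence. Gibbs, Cherian and Candès [2025] and Duchi [2025] control coverage errors averaged against weight functions from a given class. Dwork *et al.* [2024] do so sequentially with kernels, for bounded outputs with Lipschitz distribution functions. Errors of opposite sign can cancel in such averages, but not in averages of (1). Scale-free estimators based on signs, such as the deepest regression of Rousseeuw and Hubert [1999], concern finite-dimensional models. We are not aware of an earlier two-sided bound such as (3) for general kernels.

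Several of our tools are borrowed. Updating a density from comparisons goes back to Horstein [1963], and was developed for contextual search by Liu, Paes Leme and Schneider [2021] and Paes Leme, Podimata and Schneider [2022]. The last paper is the closest in method. It uses log-concave updates around the centroid, and we take its window median for aggregation. Our change of measure is the usual PAC-Bayesian one [Catoni, 2007]. Log-determinants appear in Kakade, Seeger and Foster [2005] and Srinivas *et al.* [2010]. Because of the factor $1/r$, the quantity (2) does not grow with $n$, unlike their information gain.

Section 2 introduces the rescaled losses and the basic procedure. Section 3 states the main results, and Section 4 discusses their limits. The proofs are collected in the Appendix.

## 2. RESCALED SHIFTED LOSS FUNCTIONS

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We work in the following setting.

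**Assumption 1.** Let $\mathcal X$ be a measurable space, and let $k$ be a measurable kernel with $0<\|k\|_\infty<\infty$, RKHS $\mathcal H$ and feature map $\Phi(x)=k(\cdot,x)$. Let $L:\mathcal X\times\mathbb R\times\mathbb R\to[0,\infty)$ be measurable and convex in its last argument. Its left and right derivatives $L'_-$ and $L'_+$ in that argument take values in $[-l_-,l_+]$, where $l_\pm\in(0,1]$. Put $v:=l_-l_+$ and fix $\gamma>0$. The data $(X_t,Y_t)$, $t=1,\dots,n$, are arbitrary random variables in $\mathcal X\times\mathbb R$.

Every convex Lipschitz continuous loss is covered after multiplication by a constant. For the pinball loss, $l_-=\tau$ and $l_+=1-\tau$. Since $(g+l_-)(l_+-g)\ge0$, we have
$$g^2\le v+(l_+-l_-)g,\qquad g\in[-l_-,l_+].\tag{4}$$

A *forecaster* issues in round $t$ a number depending on the earlier observations, on $X_t$, and on a random seed independent of the data. Let $\mathcal F_t$ be the $\sigma$-algebra these generate, and let $\mathrm Q_t$ be the distribution of $Y_t$ given $\mathcal F_t$. The inner risk
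$$\mathcal C_t(u):=\int L^\star(X_t,y,u)\,d\mathrm Q_t(y)$$
is finite and convex without any moment condition. By dominated convergence, its one-sided derivatives $\mathcal C'_{t,\pm}$ are the $\mathrm Q_t$-integrals of $L'_\pm$. Define
$$e_t(u):=\max\{0,\ \mathcal C'_{t,-}(u-\gamma),\ -\mathcal C'_{t,+}(u+\gamma)\},\qquad A_t(f):=\mathcal C_t(f(X_t))-\inf\mathcal C_t .$$
Thus $e_t(u)\le1$ is the smallest modulus of a subgradient of $\mathcal C_t$ on $[u-\gamma,u+\gamma]$. For the pinball loss it equals (1), and $A_t(f)=0$ means that $f(X_t)$ is a $\tau$-quantile of $\mathrm Q_t$.

The third part of the next result is a regularized form of the equivalence theorem of Kiefer and Wolfowitz [1960].

**Proposition 2.** *The function $\Gamma$ is increasing and has the following properties.*

*i) $\Gamma(aR)\le a^2\Gamma(R)$ for $a\ge1$.*

*ii) $\ln(1+R^2\|k\|_\infty^2)\le\Gamma(R)\le R^2\|k\|_\infty^2$.*

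*iii) Let $x_1,\dots,x_r\in\mathcal X$. For a probability vector $p$, let $T_p:=\sum_ip_i\Phi(x_i)\otimes\Phi(x_i)$, acting on the span of the $\Phi(x_i)$. Let $p$ maximize $\det(I+R^2T_p)$, and put $S:=(I+R^2T_p)^{-1}$. Then, for all $i$,*
$$R^2\langle\Phi(x_i),S\Phi(x_i)\rangle\le\operatorname{tr}(I-S)\le\ln\det S^{-1}\le\Gamma(R).$$
*The first inequality is an equality if $p_i>0$.*

**Definition 3** (Basic procedure). Given $B>0$ and $D\ge1$, put
$$\eta:=\min\{2^{-14},\sqrt{D/(vn)}\},\qquad \xi:=1024\,\eta\,(l_+-l_-)\gamma .$$
Let $\Pi_1$ be the law of a centred Gaussian process $W$ with covariance $(B^2/D)k$. Round $t$ consists of three steps.

i) Let $\mu_t$ and $\sigma_t$ be the mean and standard deviation of $W(X_t)$ under $\Pi_t$. Choose $\mathcal F_t$-measurable $m_t,a_t$ with
$$|m_t-\mu_t|\le\sigma_t/(8n),\qquad\sigma_t/8\le a_t\le\sigma_t/4.\tag{5}$$
Forecast $m_t$, and put $s_t:=\max\{a_t,2\gamma\}$.

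ii) If $a_t>2\gamma$, put $g_t^\pm:=L'_+(X_t,Y_t,m_t\pm s_t/8)$. Otherwise put $g_t^-=g_t^+:=L'_+(X_t,Y_t,m_t-\xi)$.

iii) Define the *rescaled shifted loss*
$$\ell_t(u):=s_t^{-1}\max\{g_t^-(u-m_t),\ g_t^+(u-m_t)\},$$
and let $d\Pi_{t+1}\propto\exp(-\eta\,\ell_t(W(X_t)))\,d\Pi_t$.

For the pinball loss, $s_t\ell_t$ is, up to a constant, the shifted loss with $Y_t$ replaced by $-\infty$, $m_t$ or $+\infty$. An output outside the window around $m_t$ moves the distribution, and an output inside it contracts the distribution. Division by $s_t$ makes these steps equally effective at all scales above $\gamma$. The tolerances in (5) allow $m_t$ and $a_t$ to be found by simulation.

**Proposition 4.** *If $D\ge\Gamma(B/\gamma)$, then the basic procedure satisfies, for all $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le B$,*
$$\sum_{t=1}^n\mathbb E\,e_t(m_t)\le C\bigl(\sqrt{vnD}+D\bigr)+\frac8\gamma\sum_{t=1}^n\mathbb E A_t(f).$$

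## 3. MAIN RESULTS

Assumption 1 is in force throughout this section. The first theorem removes the need to know $B$ and $D$, and accounts for computation. We count real arithmetic operations, elementary functions, random numbers, and evaluations of $k$ and $L'_\pm$ at unit cost.

**Theorem 5** (Oracle inequality). *There is a randomized forecaster $(\hat u_t)$, depending only on $k$, $\|k\|_\infty$, $L$, $l_\pm$, $\gamma$ and $n$, which uses at most $Cn^C$ operations and has the following property. For every data process and every $f\in\mathcal H$,*
$$\frac1n\sum_{t=1}^n\mathbb E\,e_t(\hat u_t)\le C\Bigl(\sqrt{\frac{vD_f}{n}}+\frac{D_f}{n}+\frac1{\gamma n}\sum_{t=1}^n\mathbb EA_t(f)\Bigr),\tag{6}$$
*where $D_f:=1+\Gamma(\|f\|_{\mathcal H}/\gamma)$.*

For i.i.d. data with distribution $\mathrm P$, let $e_x(u)$ be the error computed from $\mathrm P(\cdot\,|x)$, and put $\mathcal E_{\mathrm P}(f):=\int e_x(f(x))\,d\mathrm P_X(x)$.

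**Corollary 6** (I.i.d. data). *Let the data be i.i.d. Let $\hat f_t(x)$ be the forecast which Theorem 5 gives in round $t$ if $X_t=x$, and let $\hat f(x)$ be the lower median of $\hat f_1(x),\dots,\hat f_n(x)$. Then $\mathbb E\,\mathcal E_{\mathrm P}(\hat f)$ is at most twice the right-hand side of (6).*

Now let $L$ be the pinball loss. Call a data process *$B$-admissible* if there is an $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le B$ such that $f(X_t)$ is almost surely a $\tau$-quantile of $\mathrm Q_t$ for all $t$. Put
$$M_n:=\inf_{(\hat u_t)}\ \sup\ \frac1n\sum_{t=1}^n\mathbb E\,e_t(\hat u_t),\qquad M_n^{\rm iid}:=\inf_{\hat f}\ \sup\ \mathbb E\,\mathcal E_{\mathrm P}(\hat f).$$
The first supremum is over all $B$-admissible processes, and the second is over the i.i.d. ones. The infima are over all forecasters and estimators, without computational restrictions.

**Theorem 7** (Minimax error). *Let $\tau\in(0,1)$, $v=\tau(1-\tau)$, $B\|k\|_\infty\ge5\gamma$ and $\Gamma:=\Gamma(B/\gamma)$. Then, for all $n$,*
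$$c\min\Bigl\{v,\sqrt{\frac{v\Gamma}n}\Bigr\}\le M_n\le C\min\Bigl\{v,\sqrt{\frac{v\Gamma}n}\Bigr\},\tag{7}$$
$$c\min\Bigl\{v,\sqrt{\frac{v\Gamma}{n\ln(B\|k\|_\infty/\gamma)}}\Bigr\}\le M_n^{\rm iid}\le C\min\Bigl\{v,\sqrt{\frac{v\Gamma}n}\Bigr\}.\tag{8}$$
*If $\Gamma\le vn$, the upper bounds are attained by the procedures of Theorem 5 and Corollary 6. Otherwise they are attained by a constant forecast.*

Some condition on $B/\gamma$ is needed, because the forecast $0$ has no error if $B\|k\|_\infty\le\gamma$. A positive resolution is also needed in (7), because $\Gamma(B/\gamma)\to\infty$ as $\gamma\to0$.

The next result shows that SVMs cannot replace our procedure. It also covers weights computed from the inputs, which Diakonikolas, Park and Tzamos [2021] use successfully when most outputs are noiseless.

**Theorem 8** (Suboptimality of SVMs). *Let $\tau=1/2$, $\gamma=1$, $n\in\mathbb N$ and $B=16\sqrt n$. There is a set $\mathcal X\subset\mathbb R^2$ of four points on which the linear kernel has $\Gamma(B)\le2\ln(1+B^2)$ and the following property. Let $\hat f$ minimize*
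$$\sum_{i=1}^n\omega_i|Y_i-f(X_i)|+\lambda\|f\|_{\mathcal H}^2 ,$$
*where the weights $\omega_i\ge0$ are functions of $X_1,\dots,X_n$, not all zero, and $\lambda\ge0$ may depend on all the data. Then $\mathbb E\,\mathcal E_{\mathrm P}(\hat f)\ge3/512$ for some $B$-admissible $\mathrm P$.*

In this example Corollary 6 gives an error of at most $C\sqrt{\ln(n+1)/n}$.

**Example 9.** (i) For the linear kernel on the unit ball of $\mathbb R^d$, we have $\Gamma(R)=d\ln(1+R^2/d)$. Concavity gives the upper bound, and an orthonormal basis attains it.

(ii) For a Gaussian kernel on a bounded subset of $\mathbb R^d$, we have $\Gamma(R)=O(\ln^{d+1}R)$ as $R\to\infty$. Indeed, Taylor expansion splits $k$ into a kernel of rank $O(\ln^dR)$ and a kernel whose diagonal is at most $R^{-2}$.

(iii) For a Sobolev space of order $s>d/2$ on $[0,1]^d$, the entropy numbers of the embedding into $C([0,1]^d)$ are $O(j^{-s/d})$ [Edmunds and Triebel, 1996]. Hence the eigenvalues of $(k(x_i,x_j)/r)$ are $O(j^{-2s/d})$, uniformly in the points, and $\Gamma(R)=O(R^{d/s})$.

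(iv) If the $\mathrm Q_t$ have densities bounded by $M$, then $|\mathrm Q_t((-\infty,u])-\tau|\le e_t(u)+M\gamma$. For fixed $B$ and $M$ and a suitable $\gamma$, the ordinary conditional coverage error is therefore $O(n^{-1/2}\ln^{(d+1)/2}n)$ in (ii) and $O(n^{-s/(2s+d)})$ in (iii). This holds for every $B$-admissible process with such densities.

**Remark 10.** Unbounded kernels, and thus heavy-tailed inputs, can be treated with a resolution depending on $x$. Put $b(x):=\max\{1,\sqrt{k(x,x)}\}$ and apply Theorem 5 to the kernel $k(x,x')/(b(x)b(x'))$ and the loss $L(x,y,b(x)u)/b(x)$. The forecasts $b(X_t)\hat u_t$ are then controlled at resolution $\gamma b(X_t)$.

## 4. DISCUSSION

The shift of the loss makes learning without moments a well-defined problem. Theorem 7 shows that, for quantiles in an RKHS ball, the difficulty of this problem is described by the single number $\Gamma(B/\gamma)$. By Proposition 2 this number never exceeds the margin-type quantity $B^2\|k\|_\infty^2/\gamma^2$. For linear and Gaussian kernels in fixed dimension it is polylogarithmic in $B/\gamma$.

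We close with the limits of the results. *(i)* All bounds are in expectation. *(ii)* The lower bounds concern the pinball loss only, and (8) leaves a logarithmic gap. *(iii)* The constants and the degree of the running time are large, so Theorem 5 does not yet give a practical method. *(iv)* Contamination which changes the conditional quantiles enters through $A_t(f)$, and we make no claim about breakdown points.

## APPENDIX: MATHEMATICAL FACTS AND PROOFS

### A.1 Mathematical prerequisites

We write $\mathrm{KL}$ for the Kullback–Leibler divergence. For probability measures $\Pi,\Pi'$ and a $\Pi'$-integrable function $V$, Jensen's inequality gives
$$\ln\mathbb E_\Pi e^{-V}\ge-\mathbb E_{\Pi'}V-\mathrm{KL}(\Pi'\|\Pi).\tag{9}$$

**Lemma 11.** *Let $U$ be a real log-concave random variable with mean $\mu$ and standard deviation $\sigma>0$. Then $\mathbb E|U-\mu|\ge\sigma/4$. If $\varphi$ has Lipschitz constant $\theta/\sigma$ with $\theta\le1/4$, then*
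$$\ln\mathbb Ee^{-\varphi(U)}\le-\mathbb E\varphi(U)+8\theta^2 .$$

*Proof.* The variable $\zeta:=(U-\mu)/\sigma$ has a density bounded by $1$ and satisfies $\mathrm P(|\zeta|>z)\le e^{1-z}$ [Lovász and Vempala, 2007, Section 5]. The first fact gives $\mathbb E|\zeta|\ge1/4$. The second gives $\mathbb E\zeta^4\le65$ and $\mathbb Ee^{|\zeta|/2}\le2\sqrt e$, so $\mathbb E\zeta^2e^{|\zeta|/4}\le16$ by the Cauchy–Schwarz inequality. Put $V:=\varphi(U)-\varphi(\mu)$, so that $|V|\le\theta|\zeta|$. From $e^{-V}\le1-V+V^2e^{|V|}/2$ we obtain $\ln\mathbb Ee^{-V}\le-\mathbb EV+8\theta^2$. □

**Theorem 12** (Log-concave sampling). *Let $V(z)=|z|^2/2+V_0(z)$ on $\mathbb R^r$, where $V_0$ is convex and $\Lambda$-Lipschitz. One can sample within total variation $\delta$ of the density proportional to $e^{-V}$, using a number of operations and evaluations of $V$ which is polynomial in $r$, $\ln(2+\Lambda)$ and $1/\delta$.*

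This is a special case of the rounding and sampling algorithms of Lovász and Vempala [2007]. The minimizer $z_0$ satisfies $|z_0|\le\Lambda$ and
$$|h|^2/2\le V(z_0+h)-V(z_0)\le2\Lambda|h|+|h|^2/2.$$
These bounds give the inner and outer radii which those algorithms require, and the ellipsoid method provides a near-minimizer as starting point.

**Theorem 13** (Bourgain and Tzafriri, 1987). *There is an absolute constant $c_1\in(0,1)$ with the following property. If $u_1,\dots,u_N$ are unit vectors in a Hilbert space with $\sum_iu_i\otimes u_i\preceq MI$, then at least $c_1N/M$ of them have a Gram matrix $\succeq c_1I$.*

### A.2 Proofs for Section 2

*Proof of Proposition 2.* Monotonicity, (i) and the upper bound in (ii) follow by considering eigenvalues and using $\ln(1+a^2z)\le a^2\ln(1+z)$ and $\ln(1+z)\le z$. The lower bound in (ii) is the case $r=1$.

For (iii), differentiate $\ln\det(I+R^2T_p)$ at the maximizer in the direction of the $i$-th vertex of the simplex. This gives
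$$R^2\langle\Phi(x_i),S\Phi(x_i)\rangle\le R^2\operatorname{tr}(ST_p)=\operatorname{tr}(I-S).$$
The $p$-average of the left-hand side equals the right-hand side, so equality holds if $p_i>0$. The second inequality is $1-z\le\ln(1/z)$. For rational $p$, the number $\det(I+R^2T_p)$ is one of the determinants in (2), so the last inequality follows by continuity. □

*Proof of Proposition 4. Step 1: finite-dimensional form.* Factor the Gram matrix of $X_1,\dots,X_t$ as $(\langle\psi_i,\psi_j\rangle)$ with $\psi_i\in\mathbb R^t$. Under $\Pi_t$ we can write $W(X_i)=BD^{-1/2}\langle\psi_i,z\rangle$, where $z$ has a density proportional to
$$\exp\Bigl(-\frac{|z|^2}2-\eta\sum_{i<t}\ell_i\bigl(BD^{-1/2}\langle\psi_i,z\rangle\bigr)\Bigr).\tag{10}$$
The function $\eta\sum_{i<t}\ell_i(\cdots)$ is convex in $z$, with Lipschitz constant at most $nB\|k\|_\infty/\gamma$. Hence $W(X_t)$ is log-concave or constant. Moreover, $\mu_t$ and $\sigma_t$ have deterministic bounds, so all terms of (13) below are bounded random variables.

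*Step 2: a pathwise inequality.* Fix the data and the seed. Put
$$\alpha_t:=\frac{g_t^++g_t^-}2,\qquad\beta_t:=\frac{g_t^+-g_t^-}2\ge0,\qquad h_t:=|\alpha_t|+\beta_t=\max|g_t^\pm|\le1 .$$
Then $\ell_t(u)=(\alpha_t(u-m_t)+\beta_t|u-m_t|)/s_t$. If $\beta_t>0$, then $s_t=a_t\le\sigma_t/4$. Therefore Lemma 11 and (5) give $\mathbb E_{\Pi_t}\ell_t(W(X_t))\ge\beta_t-1/n$.

Let $Z_t:=\mathbb E_{\Pi_t}\exp(-\eta\ell_t(W(X_t)))$. Since $s_t\ge\sigma_t/8$, Lemma 11 applies with $\theta=8\eta h_t$ and yields
$$\ln Z_t\le-\eta\beta_t+\eta/n+512\,\eta^2h_t^2 .\tag{11}$$
If $\sigma_t=0$, then $\beta_t=0$ and $Z_t=1$, so (11) holds as well.

Let $E$ be the span of $\Phi(X_1),\dots,\Phi(X_n)$. Under $\Pi_1$ the vector $(W(X_t))_t$ has the law of $(\langle w,\Phi(X_t)\rangle)_t$, where $w\sim N(0,(B^2/D)I)$ on $E$. Take $S$ from Proposition 2(iii) with $R=B/\gamma$. Let $f_E$ be the projection of $f$ onto $E$, and put $\Pi':=N(f_E,(B^2/D)S)$.

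Under $\Pi'$, the variable $\langle w,\Phi(X_t)\rangle$ has mean $q_t:=f(X_t)$ and variance at most $(B^2/D)\Gamma(R)/R^2\le\gamma^2$. Consequently the $\Pi'$-mean of its loss $\ell_t$ is at most $\ell_t(q_t)+\beta_t\gamma/s_t\le\ell_t(q_t)+\beta_t/2$. The divergence of $\Pi'$ from the prior equals
$$\tfrac12\bigl(D\|f_E\|^2/B^2-\operatorname{tr}(I-S)+\ln\det S^{-1}\bigr)\le D .$$
Since $\prod_tZ_t=\mathbb E_{\Pi_1}\exp(-\eta\sum_t\ell_t(W(X_t)))$, inequality (9) gives
$$\sum_t\ln Z_t\ge-D-\eta\sum_t\bigl(\ell_t(q_t)+\beta_t/2\bigr).\tag{12}$$
The dependence of $\Pi'$ on the whole path is harmless, because (12) holds for each path. Combining (11) and (12), we find
$$\sum_t\Delta_t\le D/\eta+1,\qquad\Delta_t:=\beta_t/2-\ell_t(q_t)-512\,\eta h_t^2 .\tag{13}$$

*Step 3: conditional expectations.* We claim that
$$\mathbb E(\Delta_t|\mathcal F_t)\ge\frac{e_t(m_t)}{16}-\frac{A_t(f)}{2\gamma}-1024\,\eta v .\tag{14}$$
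We drop the index $t$, put $A:=A_t(f)$, and write $G^\pm,\bar\alpha,\bar\beta$ for the conditional means of $g^\pm,\alpha,\beta$.

Suppose first that $a>2\gamma$, and put $\rho:=s/8$. Then $G^\pm$ is a subgradient of $\mathcal C$ at $m\pm\rho$. Assume $\bar\alpha\ge0$; the other case is its mirror image. If $q\le m$, then
$$s\,\mathbb E(\ell(q)|\mathcal F)=G^-(q-m)\le\mathcal C(q)-\mathcal C(m-\rho)-\rho G^-\le A+\rho(\bar\beta-\bar\alpha).$$
If $q>m$, we use $\mathcal C(m+\rho)\ge\inf\mathcal C+2\rho G^-$ to obtain
$$s\,\mathbb E(\ell(q)|\mathcal F)=G^+(q-m)\le\mathcal C(q)-\mathcal C(m+\rho)+\rho G^+\le A+\rho(3\bar\beta-\bar\alpha).$$
Put $G^*:=|\bar\alpha|+\bar\beta=\max|G^\pm|$. In both cases the conditional mean of $\beta/2-\ell(q)$ is at least $G^*/8-A/s$. By (4), $\mathbb E(h^2|\mathcal F)\le2v+2G^*$. Finally, $1024\eta\le1/16$ and $e(m)\le|\mathcal C'_+(m)|\le G^*$. This proves (14) for $a>2\gamma$.

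Suppose now that $a\le2\gamma$. Then $\beta=0$, $s=2\gamma$, and $G:=G^+$ is a subgradient at $m-\xi$. Since $|\xi|\le\gamma/2$, convexity gives $\mathcal C(m-\xi)-\inf\mathcal C\ge\gamma e(m)/2$. Hence
$$-\mathbb E(\ell(q)|\mathcal F)=\frac{G\,(m-\xi-q)+G\xi}{2\gamma}\ge\frac{e(m)}4-\frac A{2\gamma}+512\,\eta(l_+-l_-)G .$$
By (4), $\mathbb E(h^2|\mathcal F)\le v+(l_+-l_-)G$. The two terms containing $G$ cancel, and (14) follows again.

Taking expectations in (13) now yields
$$\sum_t\mathbb E\,e_t(m_t)\le16\bigl(D/\eta+1+1024\,\eta vn\bigr)+\frac8\gamma\sum_t\mathbb EA_t(f),$$
and the choice of $\eta$ gives the assertion. □

### A.3 Proofs for Section 3

The next lemma combines the window median of Paes Leme *et al.* [2022] with the multiplicative update of Cesa-Bianchi, Mansour and Stoltz [2007]. Individual learning rates are used as in Gaillard, Stoltz and van Erven [2014]. Let $e_t^0$ denote the error at resolution $\gamma_0:=\gamma/3$.

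**Lemma 14** (Aggregation). *Consider finitely many forecasters $(u_{j,t})_t$, rates $\eta_j\in(0,1/2]$, and weights $w_j>0$ with $\sum_jw_j\le1$. There is a forecaster $(\hat u_t)$, computable from them in polynomially many operations, such that for all $j$*
$$\sum_t\mathbb E\,e_t(\hat u_t)\le5\sum_t\mathbb E\,e_t^0(u_{j,t})+\frac{2\ln(1/w_j)}{\eta_j}+2\eta_jvn .$$

*Proof.* Start with $w_{j,1}:=w_j$. In round $t$, let $\hat u$ minimize the convex piecewise linear function
$$u\mapsto\sum_j\eta_jw_{j,t}(|u-u_{j,t}|-2\gamma_0)_+ .$$
The first-order condition gives numbers $c_j\in[-1,1]$ with $\sum_j\eta_jw_{j,t}c_j=0$ and $c_j(\hat u-u_{j,t})\ge0$. Here $|c_j|=1$ if $|\hat u-u_{j,t}|>2\gamma_0$, and $c_j=0$ if $|\hat u-u_{j,t}|<2\gamma_0$. Put
$$g^-:=L'_+(X_t,Y_t,\hat u-\gamma_0)\le g^+:=L'_-(X_t,Y_t,\hat u+\gamma_0).$$
Let $z_{j,t}:=c_jg^-$ if $c_j\ge0$, and $z_{j,t}:=c_jg^+$ otherwise. Update $w_{j,t+1}:=w_{j,t}(1+\eta_jz_{j,t})$.

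Since $z_{j,t}\le c_jg^-$ for all $j$, the total weight does not increase. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$\sum_tz_{j,t}\le\ln(1/w_j)/\eta_j+\eta_j\sum_tz_{j,t}^2 .\tag{15}$$

Fix $j$, and put $\bar z_t:=\mathbb E(z_{j,t}|\mathcal F_t)$ and $\epsilon_t:=e_t^0(u_{j,t})$. We need three facts.

First, $\mathbb E(z_{j,t}^2|\mathcal F_t)\le v+|\bar z_t|$ by (4).

Second, $\bar z_t\ge-\epsilon_t$, and hence $|\bar z_t|\le\bar z_t+2\epsilon_t$. Indeed, if $c_j>0$, then $u_{j,t}+\gamma_0\le\hat u-\gamma_0$, so $\mathcal C'_{t,+}(\hat u-\gamma_0)\ge\mathcal C'_{t,+}(u_{j,t}+\gamma_0)\ge-\epsilon_t$. The case $c_j<0$ is symmetric.

Third, $e_t(\hat u)\le|\bar z_t|+\epsilon_t$. If $|\hat u-u_{j,t}|\le2\gamma_0$, the interval defining $\epsilon_t$ lies in the one defining $e_t(\hat u)$. Otherwise $|\bar z_t|$ is the modulus of a subgradient at a point of the latter interval.

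The first two facts, (15) and $\eta_j\le1/2$ give
$$\sum_t\mathbb E|\bar z_t|\le2\ln(1/w_j)/\eta_j+2\eta_jvn+4\sum_t\mathbb E\epsilon_t,$$
and the third finishes the proof. □

*Proof of Theorem 5.* For integers $i,j\ge0$ with $2^i\le n$ and $j\le n$, run the basic procedure at resolution $\gamma_0$ with $D=2^i$ and $B=B_j:=2^j\gamma/\|k\|_\infty$. Aggregate these forecasters by Lemma 14, giving each its own $\eta$ and the weight $2^{-i-j-2}$.

Fix $f$. If $72D_f>n$, then (6) follows from $e_t\le1$. Otherwise let $j$ be minimal with $B_j\ge\|f\|_{\mathcal H}$, and let $i$ be minimal with $2^i\ge36D_f$. Proposition 2(ii) shows that $j\le D_f$. Parts (i) and (ii) of that proposition show that
$$\Gamma(B_j/\gamma_0)\le\max\{9,\,36\,\Gamma(\|f\|_{\mathcal H}/\gamma)\}\le2^i\le72D_f .$$
Hence the pair $(i,j)$ is in use and Proposition 4 applies to it. Since $\ln2^{i+j+2}\le CD_f$, Lemma 14 gives (6).

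It remains to achieve (5) efficiently. The densities (10) satisfy the hypothesis of Theorem 12 with $r\le n$ and $\Lambda\le3n2^n$. The fourth central moment of $W(X_t)$ is at most $65\sigma_t^4$. Take $m_t$ to be the mean, and $a_t$ one sixth of the standard deviation, of polynomially many samples. By Chebyshev's inequality, (5) then fails with conditional probability at most $1/(2n^4)$, and there are at most $2n^3$ such computations.

For the analysis, replace every failed pair by $(\mu_t,\sigma_t/4)$. The modified procedure satisfies (5) and hence (6). It agrees with the actual procedure with probability at least $1-1/n$. The expected average errors therefore differ by at most $1/n\le D_f/n$. □

*Proof of Corollary 6.* Since $X_t$ is independent of the past and the seed, $\mathbb E\,e_t(\hat u_t)=\mathbb E\,\mathcal E_{\mathrm P}(\hat f_t)$. The function $e_x$ is the maximum of an increasing and a decreasing nonnegative function. Hence $e_x(\hat f_t(x))\ge e_x(\hat f(x))$ for at least $n/2$ indices $t$, so $e_x(\hat f(x))\le\frac2n\sum_te_x(\hat f_t(x))$. Integration gives the assertion. □

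For the lower bounds we need one pair of distributions.

**Lemma 15.** *Let $\tau\le1/2$, $0<\varepsilon\le\tau/4$, and $J=[u,u+3w]$ with $w\ge3\gamma$. On the points $u,u+w,u+2w,u+3w$, let*
$$\mathrm Q_J^0:=(\tau,\ \varepsilon,\ \varepsilon,\ 1-\tau-2\varepsilon),\qquad\mathrm Q_J^1:=(\tau-2\varepsilon,\ \varepsilon,\ \varepsilon,\ 1-\tau).$$
*Their sets of $\tau$-quantiles are the left and the right third of $J$, respectively, and $\mathrm{KL}(\mathrm Q_J^1\|\mathrm Q_J^0)\le12\varepsilon^2/\tau$.*

*Let $b\in\{0,1\}$ be uniform, and let a forecast be based on observations whose laws for $b=1$ and $b=0$ have divergence at most $1/2$. Then its expected miscoverage under $\mathrm Q_J^b$ is at least $\varepsilon/4$.*

*Proof.* The quantiles can be read off directly. The divergence is at most the $\chi^2$-divergence $4\varepsilon^2/\tau+4\varepsilon^2/(1-\tau-2\varepsilon)\le12\varepsilon^2/\tau$. A forecast above the midpoint of $J$ has miscoverage at least $\varepsilon$ under $\mathrm Q_J^0$, and any other forecast has miscoverage at least $\varepsilon$ under $\mathrm Q_J^1$. By Pinsker's inequality, every test for $b$ errs with probability at least $1/4$. □

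*Proof of Theorem 7.* By reflection we may assume $\tau\le1/2$, so that $v\le\tau\le2v$.

*Upper bounds.* We have $\Gamma\ge\ln26>1$. The quantile function $f$ therefore has $D_f\le2\Gamma$, and $A_t(f)=0$. If $\Gamma\le vn$, then $\Gamma/n\le\sqrt{v\Gamma/n}\le v$, so Theorem 5 and Corollary 6 give the claim. Otherwise use the forecast $-B\|k\|_\infty\le f(X_t)$, whose miscoverage is at most $\tau$.

*Lower bound in (7), Step 1: many binary choices.* Let $x_1,\dots,x_r$ have a nonsingular Gram matrix. Let $\phi_j$ be the orthonormal Gram–Schmidt vectors of $\Phi(x_1),\dots,\Phi(x_r)$, and put $\delta_j:=\phi_j(x_j)>0$. The Gram determinant is $\prod_j\delta_j^2$.

Consider $f=\sum_j\theta_j\phi_j$ with $|\theta_j|\le B/\sqrt r$, so that $\|f\|_{\mathcal H}\le B$. The value $f(x_j)$ depends only on $\theta_1,\dots,\theta_j$. Given $\theta_1,\dots,\theta_{j-1}$, it ranges over an interval of length $2B\delta_j/\sqrt r$.

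We treat $j=1,\dots,r$ in turn. As long as the current interval has length at least $9\gamma$, we use one bit to replace it by its left or right third. We then let $f(x_j)$ be the midpoint of the remaining interval. The number $N$ of bits used does not depend on their values, and
$$N\ge\sum_{j=1}^r\log_3\frac{2B\delta_j}{9\gamma\sqrt r}.\tag{16}$$

We claim that the points can be chosen with $N\ge\Gamma/605$. Put $R:=B/(11\gamma)$, so that $\Gamma\le121\,\Gamma(R)$. If $\Gamma(R)<4$, take one point with $B\sqrt{k(x,x)}\ge4.5\gamma$, which gives $N\ge1$.

Otherwise take a Gram matrix $K$, of size $p$ say, with $\ln\det(I+R^2K/p)\ge\frac34\Gamma(R)$. Let $d_r$ be its largest principal minor of order $r$, with $d_0=1$. Expansion into principal minors gives
$$\det(I+R^2K/p)\le\sum_{r=0}^p\frac{R^{2r}d_r}{r!}\le2\max_r\frac{(2R^2)^rd_r}{r!}.$$
Since $r!\ge(r/e)^r$ and $\frac34\Gamma(R)-\ln2\ge\frac12\Gamma(R)>0$, there are $r\ge1$ points with $\sum_j\ln(2eR^2\delta_j^2/r)\ge\Gamma(R)/2$. As $2B/(9\gamma)\ge\sqrt{2e}\,R$, inequality (16) gives $N\ge\Gamma(R)/(4\ln3)\ge\Gamma/605$.

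*Step 2: one block for each bit.* The use of blocks follows Ben-David, Pál and Shalev-Shwartz [2009]. Put
$$N':=\min\{N,n\},\qquad m:=\lfloor n/N'\rfloor,\qquad\varepsilon:=\tfrac15\min\{\tau,\sqrt{\tau/m}\}.$$
Draw the bits independently and uniformly. Suppose that the $i$-th bit $b_i$, $i\le N'$, splits the interval $J$ belonging to $x_j$. The $i$-th block then consists of $m$ rounds with input $x_j$ and independent outputs from $\mathrm Q_J^{b_i}$. Any remaining rounds continue the last block.

For fixed bits this process is $B$-admissible, since $f(x_j)$ lies in every third selected for $x_j$. The data before block $i$ depend only on the earlier bits. Given those bits, the divergence between the two laws of the data up to any round of block $i$ is at most $12m\varepsilon^2/\tau\le1/2$. By Lemma 15, each of the first $N'm\ge n/2$ rounds has expected miscoverage at least $\varepsilon/4$. Therefore
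$$M_n\ge\frac\varepsilon8\ge\frac1{40}\min\Bigl\{\tau,\sqrt{\frac{\tau N'}n}\Bigr\}=\frac1{40}\min\Bigl\{\tau,\sqrt{\frac{\tau N}n}\Bigr\},$$
which proves (7).

*Lower bound in (8).* Put $R:=2\sqrt{c_1}B/(3\gamma)$, with $c_1$ from Theorem 13. By Proposition 2 there are points and a maximizing $p$ with $\ln\det S^{-1}\ge\Gamma(R)/2\ge c\Gamma$. Put $\nu:=\operatorname{tr}(I-S)$. The eigenvalues $z$ of $R^2T_p$ are at most $R^2\|k\|_\infty^2$ and satisfy $\ln(1+z)\le\frac z{1+z}(1+\ln(1+z))$. Hence
$$\nu\ge c\,\Gamma/\ln(B\|k\|_\infty/\gamma).\tag{17}$$

We show that there are $r\ge c\nu$ points on which every vector in $\{\pm3\gamma/2\}^r$ is interpolated by a function of norm at most $B$. If $\nu<1$, one point suffices.

Otherwise the vectors $u_i:=R\nu^{-1/2}S^{1/2}\Phi(x_i)$ with $p_i>0$ are unit vectors, and $\sum_ip_iu_i\otimes u_i=(I-S)/\nu\preceq I/\nu$. Approximate $p$ by a rational vector and repeat the $u_i$ accordingly. Theorem 13 then gives $r:=\lceil c_1\nu/2\rceil\le\nu$ of them with Gram matrix $\succeq c_1I$. Since $S\preceq I$, the corresponding points have a kernel matrix $K\succeq c_1\nu R^{-2}I$. The minimal interpolant of $y\in\{\pm3\gamma/2\}^r$ thus has squared norm $y^\top K^{-1}y\le9\gamma^2R^2/(4c_1)=B^2$.

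Let $X$ be uniform on these $r$ points. Let $J:=[-9\gamma/2,9\gamma/2]$ and $\varepsilon:=\frac15\min\{\tau,\sqrt{\tau r/n}\}$. At the $j$-th point let $Y$ have distribution $\mathrm Q_J^{b_j}$, with independent uniform bits $b_j$. All these distributions are $B$-admissible. Given the other bits, the divergence between the sample laws for $b_j=1$ and $b_j=0$ is at most $12n\varepsilon^2/(\tau r)\le1/2$. Lemma 15 gives $M_n^{\rm iid}\ge\varepsilon/4$, and (17) completes the proof. □

*Proof of Theorem 8.* Put $\varepsilon:=1/(4\sqrt n)=4/B$. Let $\mathcal X$ be the union of $\mathcal X_1:=\{(1,0),(1,\varepsilon)\}$ and $\mathcal X_2:=\{(0,1),(\varepsilon,1)\}$. The kernel has rank two and $\|k\|_\infty^2\le2$, which gives the bound on $\Gamma(B)$.

Let $X$ be uniform on $\mathcal X$, and let $\Omega_j$ be the total weight of the observations in $\mathcal X_j$. One of the events $\Omega_2\ge\Omega_1$ and $\Omega_1\ge\Omega_2$ has probability at least $1/2$, and these probabilities do not depend on the outputs. Exchanging the coordinates if necessary, we assume that it is the first.

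Let $f(x):=Bx_2$. Put $Y=f(X)$ on $\mathcal X_1$, and let $Y=\pm2B$ with equal probabilities on $\mathcal X_2$. This distribution is $B$-admissible. Put $\Sigma:=\sum_{X_i\in\mathcal X_2}\omega_i\operatorname{sign}Y_i$. Given the inputs, $\Sigma$ is symmetric, with $\mathbb E\Sigma^2\ge\Omega_2^2/n$ and $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$. By the Paley–Zygmund inequality, the event
$$\Omega_2\ge\Omega_1\quad\text{and}\quad\Sigma\le-\Omega_2/(2\sqrt n)\tag{18}$$
has probability at least $\frac12\cdot\frac3{32}$. On this event $\Omega_2>0$.

Suppose that (18) holds and that $\hat f=\langle w,\cdot\rangle$ is within $1$ of $f$ at both points of $\mathcal X_1$. Then $|w_1|\le1$ and $B/2\le w_2\le3B/2$, so $|\hat f|<2B$ on $\mathcal X_2$. The derivative of the objective at $w$ in the direction $(0,-1)$ is then at most $\Sigma+\varepsilon\Omega_1-2\lambda w_2<0$, which contradicts minimality.

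On the event (18), $\hat f$ therefore has miscoverage $1/2$ at a point of probability $1/4$. This gives $\mathbb E\,\mathcal E_{\mathrm P}(\hat f)\ge\frac3{64}\cdot\frac18$. □
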